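# The Price of Zooming: Active Learning with Adaptively Growing Hypothesis Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case cost of enlarging the hypothesis set while an active learner is running. The setting is agnostic binary classification with the zero-one loss and a known input distribution. Hypotheses arrive one at a time from an arbitrary generator, which may know the data distribution and sees the learner's predictors, but not its labeled points. After each arrival, the learner must return a classifier, possibly improper, whose error is at most $1+\gamma$ times that of the best hypothesis so far, plus $\epsilon$, where $\epsilon\le\gamma\le1$.

Let $m$ be $\gamma^{-2}$ plus the optimal label complexity of the resulting set had it been given in advance, with $\gamma$ and $\epsilon$ divided by an absolute constant. We give an algorithm that does not know $m$ and requests $\widetilde O\big((m+\sqrt{m\gamma/\epsilon})\log T\big)$ labels for $T$ hypotheses. For $\epsilon\le\gamma/24$ and $m$ roughly between $\gamma^{-2}$ and $1/\epsilon$, we prove a lower bound that matches up to logarithmic factors, even with noise-free labels and a non-adaptive generator. For constant $\gamma$, the cost is thus the geometric mean of the active complexity $m$ and the passive complexity $1/\epsilon$.

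## 1. Introduction

Labels are often the most expensive ingredient of a learning system, and active learning seeks to economize on them by letting the learner choose which points to label. In favorable cases, error $\epsilon$ is reached with a number of labels polylogarithmic in $1/\epsilon$, whereas passive learning needs order $1/\epsilon$ even for two hypotheses.

Most of the theory concerns a hypothesis set fixed in advance. It includes disagreement-based algorithms (Cohn et al., 1994; Balcan et al., 2006; Hanneke, 2007a; Beygelzimer et al., 2009) and the splitting analysis of Dasgupta (2005). Hanneke (2025) showed that, for best-in-class error $R^*$, the leading term of the label complexity is $(R^*/\epsilon)^2$ times the VC dimension, with no disagreement coefficient. Price and Zhou (2023) gave an algorithm that competes, within a logarithmic factor, with the best algorithm for the given set and input distribution. Their result requires $\epsilon$ to exceed a constant multiple of the noise level, and allows constant-factor changes in both parameters.

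In practice, new candidates are built by modifying those that have done well. Cortes et al. (2019) brought this process into the theory of active learning. Their IZOOM algorithm prunes hypotheses with the help of the disagreement graph, replaces them with convex combinations of the survivors, and competes with every hypothesis it has ever held. Its analysis depends on that particular way of generating hypotheses, and pays for a cover of the whole convex hull. This leaves a general question: *how many more labels does it take to keep up with a growing hypothesis set than to learn the same set given in advance?*

The passive version of this question is studied in work on holdout reuse and leaderboards (Dwork et al., 2015; Blum and Hardt, 2015; Hardt, 2017). Recently, Gribelyuk et al. (2026) showed that $\widetilde O(\sqrt T/\epsilon+1/\epsilon^2)$ samples suffice for $T$ adaptive statistical queries. Being passive, these methods cannot go below order $1/\epsilon$ labels. Beygelzimer et al. (2016) study active learning over nested sets, but their sets are specified beforehand and their learner has an additional search oracle.

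We answer the question for the zero-one loss, a known input distribution and improper predictors. The generator is arbitrary, except that it does not see the labeled points. At every round, the learner must have error at most $(1+\gamma)R_t^*+\epsilon$, where $R_t^*$ is the best error among the hypotheses so far. With $m$ as in the abstract, the worst-case cost is

$$m+\sqrt{m\gamma/\epsilon},$$

up to logarithmic factors and in the range of parameters given in Section 7. The upper bound holds for each realized set in terms of its own $m$. It needs no convexity, covering number or disagreement coefficient. We know of no earlier guarantee of this kind for growing sets.

The formula has two regimes. When $m\ge\gamma/\epsilon$, growth costs only logarithmic factors. When $m$ is small, growth can reduce an exponential saving to a quadratic one. For $\gamma=1$, there are sets of VC dimension one that can be learned with $O(\log^2(1/\epsilon))$ labels, but require $\Omega(\epsilon^{-1/2})$ when revealed gradually. The obstruction is that the learner cannot cheaply tell how much error remains. It is related to the gap between finding and verifying a good classifier identified by Balcan et al. (2010).

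Our algorithm builds on several earlier ideas. Extracting a sampling distribution from an optimal learner goes back to teaching-dimension arguments (Hanneke, 2007b) and to Price and Zhou (2023). We track such a distribution with the multiplicative updates of online set cover (Alon et al., 2003). Labeling a small difficult region densely and returning a composite classifier is an idea of Hanneke (2025). The main difficulty here is to match an optimal learner for a set that has not yet been generated, and that depends on the labels already used.

Section 2 defines the scenario and Section 3 recalls IZOOM. Sections 4 and 5 develop two subroutines, which Section 6 combines into our algorithm. Section 7 gives the lower bounds. All proofs are in Appendix A.

## 2. Preliminaries

Let $\mathcal D$ be a distribution over $\mathcal X\times\{-1,+1\}$ whose marginal $\mathcal D_{\mathcal X}$ is known. For a function $f$ on $\mathcal X$, we write $\mathbb E[f]$ for its mean under $\mathcal D_{\mathcal X}$. All functions and strategies are assumed measurable. For a classifier $g$, let

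$$e_g(x)=\mathbb P(y\ne g(x)\mid x),\qquad R(g)=\mathbb E[e_g].$$

The edge lengths of the disagreement graph are $\mathcal L(h,g)=\mathcal D_{\mathcal X}(h\ne g)$. They satisfy $|R(h)-R(g)|\le\mathcal L(h,g)\le R(h)+R(g)$.

A label request at $x$ returns an independent draw of $y$ given $x$. Our benchmark and lower bounds allow requests at arbitrary points. Our algorithm only labels points drawn from bounded densities with respect to $\mathcal D_{\mathcal X}$, which can be obtained by filtering an unlabeled stream.

Fix $0<\epsilon\le\gamma\le1$ and $\delta\in(0,1/4]$, and set $\nu=\epsilon/\gamma$. At each round $t\in[T]$, a *generator* presents a classifier $h_t$. The learner then requests any number of labels and returns an arbitrary classifier $\widehat h_t$. The generator may choose $h_t$ using $\mathcal D$, its own randomness, and $\widehat h_1,\dots,\widehat h_{t-1}$. Let $\mathcal H_t=\{h_1,\dots,h_t\}$ and $R_t^*=\min_{h\in\mathcal H_t}R(h)$. The learner's goal is

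$$R(\widehat h_t)\le(1+\gamma)R_t^*+\epsilon\qquad\text{for all }t\in[T].\tag{1}$$

In particular, the excess error is at most $2\epsilon$ whenever $R^*_t\le\nu$. Relative guarantees for fixed sets are studied by Tao (2025) and Moakhar et al. (2026).

For a finite set $\mathcal H$, let $M(\mathcal H,\gamma,\epsilon)$ be the least $M$ for which some randomized algorithm, given $\mathcal H$ and $\mathcal D_{\mathcal X}$, has the following property. For every conditional label distribution, it makes at most $M$ requests and, with probability at least $2/3$, returns a classifier of error at most $(1+\gamma)\min_{h\in\mathcal H}R(h)+\epsilon$. Our benchmark is

$$m_t=M(\mathcal H_t,\gamma/C,\epsilon/C)+\gamma^{-2},\qquad C=1280.$$

The term $\gamma^{-2}$ is natural. For small $\gamma$, two hypotheses at distance at least $\nu$ already require that order of labels, by the coin-tossing argument of Kääriäinen (2006).

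In our results, $\widetilde O$ hides absolute constants and fixed powers of $\log(2/\epsilon)$ and $\log\log(T/\delta)$.

## 3. Background on the IZOOM Algorithm

IZOOM (Cortes et al., 2019) works with convex, non-increasing, Lipschitz margin losses. After pruning, it refills its hypothesis set with random convex combinations of the empirical best predictor and other survivors. Such combinations cannot increase the largest disagreement at any point. The sampling probabilities used in the past therefore remain adequate for the new hypotheses. Their dependence on the data is handled by a union bound over a cover of the convex hull.

With a cover of size $\mathcal N$ and disagreement coefficients at most $\theta$, the resulting bound for excess error $\epsilon$ is of order $\theta(R^*+\epsilon)\epsilon^{-2}\log\mathcal N$, up to further logarithms, where $R^*$ is the initial best-in-class error.

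Neither argument is available for an arbitrary generator. There is no class to cover, and a new hypothesis may differ from the old ones where no label has been requested. The next two sections address these problems in turn.

## 4. Reusing Labels Across Adaptive Estimates

All labels are requested by a subroutine $\mathrm{EST}(f,g,\kappa,\beta)$. Its arguments are a function $f\colon\mathcal X\to[0,1]$, a classifier $g$, and tolerances $\kappa\in(0,1]$ and $\beta>0$. Its answer $\widehat E$ is *accurate* if

$$\big|\widehat E-\mathbb E[fe_g]\big|\le\kappa\,\mathbb E[fe_g]+\beta.\tag{2}$$

The *load* of the call is the function $f/(\kappa\beta)$. The *cost* of a collection of calls is the mean, under $\mathcal D_{\mathcal X}$, of the pointwise maximum of their loads. Overlapping calls are thus paid for only once.

Suppose that there are at most $K$ calls, with loads at most $B\ge2$. For a large absolute constant $C_0$, set

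$$n=\lceil C_0(B\ln(2K/\delta))^2\rceil,\quad J=\lfloor\log_2n\rfloor+1,\quad N=2J(K+n),\quad L=\ln(8JN/\delta),$$

$$\lambda=\frac1{2+2\ln(2n)},\qquad\sigma=\frac{10L}\lambda,\qquad\Lambda=13(J+1)^2\sigma.$$

Then $\Lambda=O(\ln^4n\cdot\ln(2K/\delta))$, so $\Lambda B\le n$ when $C_0$ is large enough.

Let $\Omega=\mathcal X\times[0,n]\times\{-1,+1\}$, with points $(x,u,y)$. Let $\pi$ be the product of $\mathcal D$ and Lebesgue measure in $u$. Let $\mu$ be the known product of $\mathcal D_{\mathcal X}$, Lebesgue measure and counting measure. Thus $\pi\le\mu$, $\pi(\Omega)=n$ and $\mu(\Omega)=2n$.

Let $S_1,\dots,S_J$ be independent Poisson processes of intensity $\pi$, and let $S_0=\emptyset$. The subroutine maintains measures $\mu_0,\dots,\mu_J$, called *levels*. Initially, $\mu_j$ is $\mu/(2n)$ plus a unit mass at each point of $S_j$. Points are drawn and labeled only when needed, that is, once $u$ is less than $\Lambda$ times the load at $x$ of some call.

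**Algorithm 1** $\mathrm{EST}(f,g,\kappa,\beta)$

1. Set $Q=\{(x,u,y):u<\Lambda f(x)/(\kappa\beta),\ y\ne g(x)\}$ and $a=\kappa/(10(J+1))$.
2. Make passes until a pass contains no correction. A pass performs the following *check* for each $j\in\{0,\dots,J-1\}$ and $s\in\{-a,a\}$, in a fixed order.
   - Consider multiplying $\mu_j$ by $e^{2s}$ on $Q$ and $\mu_{j+1}$ by $e^{-s}$ on $Q$.
   - If this lowers $\mu_j(Q)+2\mu_{j+1}(Q)$ by at least $\sigma$, carry out this *correction*.
3. Return $\kappa\beta\,\mu_0(Q)/\Lambda$.

**Lemma 1 (EST).** *Suppose that at most $K$ calls with loads at most $B$ are made, each chosen using the earlier answers and independent randomness. With probability at least $1-\delta$, all answers are accurate and, at all times, the number of labels requested is at most $2J\Lambda$ times the cost of the calls so far, plus $\ln(2/\delta)$.*

The lower levels may overfit, but the bound on the number of corrections halves from each level to the next. The top level is therefore never corrected and behaves like a fresh sample. The proof combines multiplicative corrections (Hardt and Rothblum, 2010) with description-length arguments (Dwork et al., 2015; Blum and Hardt, 2015). Reweighting a sample is also central to Gribelyuk et al. (2026).

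## 5. Comparing New Hypotheses with an Anchor

Fix a classifier $g$, the *anchor*, and a *scale* $r\in[\nu,2]$. Let $\alpha=\gamma r/64$. We wish to compete, up to error $O(\alpha)$, with all hypotheses within distance $r$ of $g$.

Suppose that $g$ is believed to err with probability $\bar e(x)\le1/2$ at $x$. A function $b\colon\mathcal X\to[0,1]$ is a *threat* for $(\mathcal H,\bar e)$ if there is $h\in\mathcal H$ such that $\mathcal L(h,g)\le r$, $b$ vanishes where $h=g$, and

$$\mathbb E\big[1_{h\ne g}\,\big(b+(1-b)(2\bar e-1)\big)\big]\ge\alpha.\tag{3}$$

In words, turning each label against $g$ with probability $b(x)$ would make $h$ better than $g$ by $\alpha$. An optimal learner for $\mathcal H$ must guard against all threats at once.

**Lemma 2.** *Let $\mathcal H$ be finite, and let $\bar e\colon\mathcal X\to[0,1/2]$ satisfy $\mathbb E[\bar e]\le8r$. There is a measure $\rho$ on $\mathcal X$, of total mass at most $M(\mathcal H,\gamma/C,\epsilon/C)+36r/\alpha$, such that $\int b\,d\rho\ge1/3$ for every threat $b$.*

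We never compute $\rho$. Instead, a *prober* for $(g,r)$ maintains a sampling rate $p$, initially $1$ everywhere, and a noise map $v$, initially $r/4$ everywhere. It raises $p$ on poorly sampled threats. It raises $v$ where labels reveal more errors than expected, by an update in the style of Littlestone (1988). Its state persists between calls and includes two counters $n_{\rm fail}$ and $n_{\rm half}$, initially zero.

**Algorithm 2** $\mathrm{PROBE}(h)$, for $\mathcal L(h,g)\le r$

1. Let $A=\{h\ne g,\ v<1/2\}$ and $w=2(1-v)1_A$. Define $G(b)=\mathbb E[1_A(2v-1)]+\mathbb E[wb]$.
   - If $\mathbb E[wp]\le1$, set $b=1_A$ and $q=\infty$.
   - Otherwise, let $q$ be the least number with $\mathbb E[wp1_{p\le q}]\ge1$. Set $b=1_A(1_{p<q}+c1_{p=q})$, with $c\in[0,1]$ chosen so that $\mathbb E[wbp]=1$.
2. If $G(b)>2\alpha$, set $p\leftarrow p\,(1+b1_{p\le1/\alpha})$ and go to step 1.
3. If $q<\infty$, let $\tau=1_A\min(1,p/q)$ and $z=\mathbb E[\tau v]+1/(2q)$. Test whether $\mathrm{EST}(\tau,g,\frac18,\frac1{16q})\le\frac34z$. If the test fails:
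   - Set $v\leftarrow(1+\tau)v$ and increment $n_{\rm fail}$.
   - If now $\mathbb E[v]>8r$, set $v\leftarrow v/2$ and increment $n_{\rm half}$.
   - If $rn_{\rm half}/2+\alpha n_{\rm fail}/12>r\ln(4/r)$, *retire* the prober and stop. Otherwise go to step 1.
4. Let $Z=\{h\ne g,\ v\ge1/2\}$, and let $h'$ equal $h$ on $Z$ and $g$ elsewhere. Return $h'$ with the score
$$s=2\,\mathrm{EST}\big(1_Z,g,\tfrac\alpha{4r},\tfrac\alpha4\big)-\mathcal D_{\mathcal X}(Z)-\alpha.$$

**Lemma 3 (PROBE).** *Let $\mathcal H$ be any finite set containing the hypotheses submitted to a prober. Every call terminates, and the prober's calls to EST have cost*

$$O\big((M(\mathcal H,\gamma/C,\epsilon/C)+\gamma^{-2})\log^2(2/\epsilon)\big).$$

*If all answers of EST are accurate, then the prober retires only if $R(g)>r$, and every returned pair satisfies*

$$R(g)-R(h)-4\alpha\le s\le R(g)-R(h').\tag{4}$$

The cost bound is deterministic. It can therefore be applied to the set that the generator actually produces.

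## 6. Zooming with an Arbitrary Generator

Our algorithm, OZOOM (open-ended zoom), runs in stages. Each stage has one anchor and one prober per scale, and the disagreement graph assigns hypotheses to scales. The anchor is replaced when an improvement comparable to the scale is found.

Many small improvements could cause many stages. To limit this, OZOOM spends about as much on estimating the anchor's error as it has spent on probing. It then omits scales below a lower confidence bound on that error.

**Algorithm 3** OZOOM

*To start a stage with anchor $g$ (initially $g=h_1$):*

1. Let $W$ be $1$ plus the sum of the costs of all probers of earlier stages.
2. Let $r_0$ be $\frac23\big(\mathrm{EST}(1,g,\frac12,\frac1W)-\frac1W\big)$, clipped to $[\nu,1]$.
3. Create probers for $g$ at scales $r_0,2r_0,4r_0,\dots$, ending with the first scale that is at least $1$.
4. Mark all hypotheses unprocessed. Make $g$ the only candidate, with score $0$.

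*At round $t$:*

5. While some $h\in\mathcal H_t$ is unprocessed, call $\mathrm{PROBE}(h)$ at the smallest unretired scale $r\ge\mathcal L(h,g)$. If it returns $(h',s)$:
   - Mark $h$ processed and add the candidate $h'$ with score $s$.
   - If $s\ge r/16$, start a new stage with anchor $h'$.
6. Return a candidate with the largest score as $\widehat h_t$.

A single copy of EST serves the whole run, with $B=C_1\epsilon^{-4}$ and $K=\lceil C_1T\epsilon^{-4}\rceil$ for a large absolute constant $C_1$. The algorithm gives up if it would exceed these limits or if no scale is available.

**Theorem 1 (OZOOM).** *In the scenario of Section 2, for every distribution and generator, the following holds with probability at least $1-\delta$. OZOOM satisfies (1), and for every $t\in[T]$ the number of labels requested through round $t$ is*

$$\widetilde O\Big(\big(m_t+\sqrt{m_t/\nu}\,\big)\log(T/\delta)\Big).$$

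*The term $\sqrt{m_t/\nu}$ may also be replaced by $m_tR(h_1)/\nu$, or by $1/R_{\rm Bayes}$, where $R_{\rm Bayes}$ is the Bayes error.*

Growth thus costs only logarithmic factors if $m_t\ge1/\nu$, if $R(h_1)=O(\nu)$, or if $R_{\rm Bayes}\ge1/m_t$. The algorithm need not know whether any of these conditions holds.

To compare with disagreement-based bounds, define

$$\theta_t=\max\Big\{1,\ \sup_{h\in\mathcal H_t,\ r\ge\nu}\tfrac1r\,\mathcal D_{\mathcal X}\big(\exists h'\in\mathcal H_t:\mathcal L(h,h')\le r,\ h'(x)\ne h(x)\big)\Big\}\le\frac1\nu.$$

**Corollary 1.** *On the event of Theorem 1, $R(\widehat h_t)\le R_t^*+2\epsilon$ whenever $R_t^*\le\nu$, and the number of labels requested through any round $t$ is*

$$\widetilde O\Big(\Big(\frac{\nu^2}{\epsilon^2}+\frac{\theta_t\nu}\epsilon+\frac1\nu\Big)\log\frac T\delta\Big)\le\widetilde O\Big(\Big(\frac{\nu^2}{\epsilon^2}+\frac1\epsilon\Big)\log\frac T\delta\Big).$$

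Up to logarithms, the leading term has the form obtained by Hanneke (2025) for fixed sets. In contrast with the bound recalled in Section 3, which concerns surrogate losses, it contains no disagreement coefficient. The number of hypotheses generated also takes the place of the covering number.

## 7. Lower Bounds

The square-root term in Theorem 1 cannot be removed.

**Theorem 2.** *Let $\nu\le1/24$, let $k$ be an integer with $16\le k\le1/(24\epsilon)$, and let $\mathcal D_{\mathcal X}$ be uniform on $[0,1]$. There is a finite family of instances with the following properties.*

1. *Each instance consists of a fixed sequence of $T\le1/\epsilon$ hypotheses, one of which gives the labels. The set $\mathcal H_T$ has VC dimension one, and $m_T=O((k+\gamma^{-2})\log^2(1/\epsilon))$.*
2. *Suppose that a learner satisfies (1) with probability at least $2/3$ on every instance. Then, on some instance, it requests $\Omega(k+\sqrt{k/\nu})$ labels with probability at least $1/2$.*

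Let $\nu\le1/24$, and let $m$ lie between a sufficiently large multiple of $\gamma^{-2}\log^2(1/\epsilon)$ and $1/\epsilon$. Take $k$ of order $m/\log^2(1/\epsilon)$. Theorems 1 and 2 then show that, over instances with $m_T\le m$ and $T\le1/\epsilon$, the optimal worst-case number of labels at constant confidence is

$$\widetilde\Theta\big(m+\sqrt{m\gamma/\epsilon}\,\big).$$

The choice $\gamma=1$ and $k=16$ gives the exponential gap stated in the introduction.

Finally, the restriction on what the generator sees cannot be dropped.

**Proposition 1.** *Let $\gamma=1$, $\epsilon=1/10$, and let $T$ be a multiple of $16$. Let $\mathcal D_{\mathcal X}$ be uniform on a sufficiently large finite set, and suppose that generators also see the requested points. Any learner that satisfies (1) with probability at least $2/3$ on all instances requests, on some instance, more than $T/256$ labels with probability at least $1/2$. Here $m_T=O(\log T)$.*

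## 8. Conclusion

For binary classification with a known input distribution, we determined the worst-case cost of keeping up with a growing hypothesis set. The result holds up to logarithmic factors, against a fixed-set benchmark whose tolerances are smaller by a constant. The lower bound uses a non-adaptive generator, so allowing the generator to react to the learner's predictors adds only logarithmic factors in the worst case. We have not treated proper learning, general losses, or the amount of unlabeled data needed when the input distribution is unknown.

## A. Proofs

### Proof of Lemma 1

Fix the caller's randomness and let $\zeta=1/(2n)$. At any time, $\mu_j$ is its initial value multiplied by $e^{\varphi_j}$, for a bounded function $\varphi_j$. Define

$$\Phi_j(\varphi)=\int\varphi\,d\pi-\sum_{\xi\in S_j}(e^{\varphi(\xi)}-1)-\zeta\int(e^\varphi-1)\,d\mu.$$

Let $U_j$ count the corrections so far between levels $j$ and $j+1$. Set $U_J=0$ and $U=\sum_j2^jU_j$.

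Corrections preserve the identity $\sum_j2^j\varphi_j=0$. Hence the terms involving $\pi$ cancel in $\sum_j2^j\Phi_j(\varphi_j)$, and this sum equals the total decrease of $\sum_j2^j\mu_j(\Omega)$. By the correction rule,

$$\sigma U\le\sum_{j=0}^J2^j\Phi_j(\varphi_j).\tag{5}$$

*Step 1: a fixed function.* We claim that, for every real $s$,

$$F(s):=\lambda s+\exp(-\lambda(e^s-1))-1\le\lambda\zeta e^s.\tag{6}$$

For $s\le0$, we have $s\le e^s-1\le\lambda(e^s-1)$. Thus $F'(s)=\lambda\big(1-e^{s-\lambda(e^s-1)}\big)\ge0$, and $F(s)\le F(0)=0$.

For $0<s\le1/\lambda-2$, put $x=\lambda(e^s-1)\ge\lambda s(s+2)/2$. Then

$$\frac1{\lambda s}-\frac1x\ge\frac1{\lambda(s+2)}\ge1.$$

This gives $\lambda s\le x/(1+x)\le1-e^{-x}$, so again $F(s)\le0$.

For $s>1/\lambda-2=2\ln(1/\zeta)$, we have $F(s)\le\lambda s\le\lambda e^{s/2}\le\lambda\zeta e^s$. This proves (6).

For $j\ge1$ and a fixed bounded $\varphi$, the Laplace functional of a Poisson process gives

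$$\ln\mathbb E_{S_j}e^{\lambda\Phi_j(\varphi)}=\int F(\varphi)\,d\pi-\lambda\zeta\int(e^\varphi-1)\,d\mu\le\lambda,$$

where we used (6), $\pi\le\mu$ and $\zeta\mu(\Omega)=1$. By Markov's inequality, for $x>0$,

$$\mathbb P\big(\Phi_j(\varphi)>1+x/\lambda\big)\le e^{-x}.\tag{7}$$

For level $0$ and every $\varphi$, the inequality $s-\zeta e^s\le\ln(1/\zeta)-1$ gives

$$\Phi_0(\varphi)\le1+\int(\varphi-\zeta e^\varphi)\,d\pi\le n\ln(2n)\le\frac n{2\lambda}.\tag{8}$$

*Step 2: the functions that occur.* Number the checks consecutively over the whole run, and consider the first $N$. Fix $j\ge1$ and condition on all $S_i$ with $i\ne j$.

The sample $S_j$ affects the calls and answers only through the outcomes of checks involving level $j$. For $I\subseteq[N]$, simulate the first $N$ checks, declaring that a check involving level $j$ yields a correction exactly when its number is in $I$. This simulation does not use $S_j$. Let $\varphi^I$ be its final function at level $j$.

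At any time during the first $N$ checks of the actual run, $\varphi_j=\varphi^I$, where $I$ is the set of corrections so far that involve level $j$. This set has size $U_{j-1}+U_j$.

Apply (7) to each $\varphi^I$ with $x=(|I|+1)L$. The total failure probability, over all $I$ and $j$, is at most

$$Je^{-L}\sum_{i\ge0}(Ne^{-L})^i\le\delta/4.$$

Also $\Phi_j(\varphi^\emptyset)=0$. Outside the failure event, we therefore have, throughout the first $N$ checks,

$$\Phi_j(\varphi_j)\le\frac{3L}\lambda(U_{j-1}+U_j)\qquad(1\le j\le J).$$

Since $\sum_{j\ge1}2^j(U_{j-1}+U_j)\le3U$, inequalities (5) and (8) yield

$$\frac{10L}\lambda U\le\frac n{2\lambda}+\frac{9L}\lambda U.$$

Thus $U\le n/2<2^{J-1}$. Every pass contains a correction or ends a call, so the run ends before check $N=2J(K+n)$. Moreover $U_{J-1}=0$, so level $J$ is never corrected.

*Step 3: accuracy.* On this event, the actual calls are those of the simulation with $j=J$ and $I=\emptyset$. The simulated calls are independent of $S_J$. For each of them, the Poisson Chernoff bound gives

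$$\mathbb P\Big(\big||S_J\cap Q|-\pi(Q)\big|>a\pi(Q)+L/a\Big)\le2e^{-L}.$$

A union bound costs at most $2Ke^{-L}\le\delta/4$.

Fix a call. Let $x_j=\mu_j(Q)$ at its end, and let $x_{J+1}=\pi(Q)$. We claim that

$$|x_j-x_{j+1}|\le2a(x_j+x_{j+1})+\frac\sigma{2a}\qquad(0\le j\le J).\tag{9}$$

For $j=J$, this follows from the Chernoff bound and $\zeta\mu(Q)\le1$. For $j<J$, use $e^x\le1+x+x^2$ for $|x|\le1$. The decrease offered by a check is then at least $2s(x_{j+1}-x_j)-4a^2(x_j+x_{j+1})$. In the last pass it is less than $\sigma$ for both signs of $s$, which gives (9).

Put $c=\sigma/(8a^2)$. By (9), consecutive numbers $x_j+c$ differ by a factor of at most $(1+2a)/(1-2a)\le e^{5a}$. Hence $x_0+c$ and $\pi(Q)+c$ differ by a factor of at most $e^{\kappa/2}\le1+\kappa$, and

$$|x_0-\pi(Q)|\le\kappa\pi(Q)+\kappa c\le\kappa\pi(Q)+\Lambda/\kappa.$$

Since $\pi(Q)=\Lambda\mathbb E[fe_g]/(\kappa\beta)$, this is (2).

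*Step 4: labels.* Each call is determined by the points in the region already exposed. Given the past, the number of new labels is therefore Poisson, with mean $J\Lambda$ times the increase in cost. It follows that

$$\exp\big(\text{labels}-(e-1)J\Lambda\cdot\text{cost}\big)$$

is a nonnegative martingale starting at $1$. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$. The three failure probabilities sum to at most $\delta$. ∎

### Proof of Lemma 2

Assume that a threat exists, since otherwise there is nothing to prove. Write $\gamma'=\gamma/C$, $\epsilon'=\epsilon/C$ and $M=M(\mathcal H,\gamma',\epsilon')$. As $\epsilon\le\gamma r$,

$$9\gamma'r+\epsilon'\le10\gamma r/C=\alpha/2.\tag{10}$$

Let $\mathcal D_0$ be the distribution in which $y\ne g(x)$ with probability $\bar e(x)$, and let $R_0$ be its error function. Run an optimal algorithm on $\mathcal D_0$. Denote its requests by $x_1,x_2,\dots$ and its output by $\widehat h$.

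Some $h\in\mathcal H$ is within distance $r$ of $g$, and so has $R_0(h)\le9r$. By (10), with probability at least $2/3$ we have $R_0(\widehat h)\le10r$. In that case the event $\mathcal E=\{\mathcal L(\widehat h,g)\le18r\}$ holds. Writing $\mathbb E_0$ for expectation over this run, define

$$\rho(S)=\mathbb E_0\Big[\sum_i1_{x_i\in S}\Big]+\frac2\alpha\,\mathbb E_0\Big[1_{\mathcal E}\,\mathcal D_{\mathcal X}\big(S\cap\{\widehat h\ne g\}\big)\Big].$$

Its mass is at most $M+36r/\alpha$.

Let $b$ be a threat with witness $h$. Obtain $\mathcal D_b$ from $\mathcal D_0$ by replacing the label with $-g(x)$ with probability $b(x)$. For every classifier $f$,

$$R_b(g)-R_b(f)=\mathbb E\big[1_{f\ne g}(b+(1-b)(2\bar e-1))\big]\le\mathbb E[1_{f\ne g}\,b].\tag{11}$$

By (3), $R_b(h)\le R_b(g)-\alpha$. Also $R_b(h)\le9r$, because $b$ vanishes where $h=g$. By (10) and (11), any successful output $f$ for $\mathcal D_b$ satisfies $\mathbb E[1_{f\ne g}b]\ge\alpha/2$.

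Couple the runs on $\mathcal D_0$ and $\mathcal D_b$ so that they agree until a label is replaced. They differ with probability at most $\eta=\mathbb E_0[\sum_ib(x_i)]$. Hence, with probability at least $1/3-\eta$, the runs agree, $\mathcal E$ holds, and the output is successful for $\mathcal D_b$. It follows that $\int b\,d\rho\ge\eta+(1/3-\eta)=1/3$. ∎

### Proof of Lemma 3

Write $e=e_g$ and $M=M(\mathcal H,\gamma/C,\epsilon/C)$. The updates preserve $1\le p\le2/\alpha$ and $0<v\le1$. A failed test raises $\mathbb E[v]$ by $\mathbb E[\tau v]\le r/2$, so $r/4\le\mathbb E[v]\le8r$ whenever step 1 begins.

*Cost and termination.* Call the periods between halvings of $v$ *epochs*. The retirement rule allows at most $1+2\ln(4/r)$ epochs and $O(\gamma^{-1}\ln(4/r))$ failed tests.

Fix an epoch, or the part of it completed so far, and let $\bar v$ be the last noise map used at step 1 in it. Then $\mathbb E[\bar v]\le8r$, and $\bar v$ dominates every map used at step 1 in that epoch. Let $\rho$ be the measure given by Lemma 2 for $\bar e=\min(\bar v,1/2)$.

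Consider an update of $p$ in this epoch, and let $b'=b1_{p\le1/\alpha}$. Since

$$\mathbb E[w(b-b')]\le\alpha\,\mathbb E[wbp]\le\alpha,$$

we have $G(b')>\alpha$. Now $G(b')$ is the left side of (3) for $b'$, with $\min(v,1/2)$ in place of $\bar e$. That expression is non-decreasing in $\bar e$, so $b'$ is a threat for $(\mathcal H,\bar e)$.

As $\ln(1+b')\ge b'\ln2$, the update raises $\int\ln p\,d\rho$ by at least $(\ln2)/3$. This integral lies between $0$ and $\rho(\mathcal X)\ln(2/\alpha)$. The epoch therefore contains at most $5(M+36r/\alpha)\ln(2/\alpha)$ updates of $p$, which also proves termination. Each update raises $\mathbb E[p]$ by at most $\mathbb E[bp]\le\mathbb E[wbp]\le1$. Summing over epochs,

$$\mathbb E[p]=O\big((M+\gamma^{-1})\log^2(2/\epsilon)\big).\tag{12}$$

The load in step 3 is $128q\tau\le128p$, and $p$ never decreases. These calls thus have cost at most $128\,\mathbb E[p]$.

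The load in step 4 is $16r\alpha^{-2}1_Z$. Within an epoch, every $Z$ lies in $\{\bar v\ge1/2\}$, a set of probability at most $16r$. These calls thus have cost $O(\gamma^{-2})$ per epoch. This proves the cost bound.

*The test.* From now on, assume that the answers are accurate. In step 3 we have $1/(16q)\le z/8$, so the estimation error is at most $(\mathbb E[\tau e]+z)/8$. Therefore

$$\text{pass}\ \Rightarrow\ \mathbb E[\tau e]\le z,\qquad\qquad\text{fail}\ \Rightarrow\ \mathbb E[\tau e]\ge5z/9.\tag{13}$$

*Retirement.* Suppose that $R(g)\le r$, and let $\Psi=\mathbb E[e\ln(4v/r)]$. Initially $\Psi=0$, and always $\Psi\le r\ln(4/r)$.

By (13), a failed test raises $\Psi$ by at least $\mathbb E[\tau e]\ln2\ge z/3$. Since $q\le2/\alpha$, the number $z$ is at least $\alpha/4$ plus the increase in $\mathbb E[v]$. Each halving removes more than $4r$ from $\mathbb E[v]$, and $\mathbb E[v]$ never falls below its initial value. So the increases in $\mathbb E[v]$ total at least $4rn_{\rm half}$. Finally, a halving lowers $\Psi$ by at most $r\ln2$. Hence

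$$r\ln(4/r)\ge\Psi\ge\Big(\frac43-\ln2\Big)rn_{\rm half}+\frac{\alpha n_{\rm fail}}{12}\ge\frac{rn_{\rm half}}2+\frac{\alpha n_{\rm fail}}{12},$$

and the prober does not retire.

*The returned pair.* When step 4 is reached, $G(b)\le2\alpha$ and $R(h')-R(h)=\mathbb E[1_A(2e-1)]$. If $q=\infty$, this difference is at most $\mathcal D_{\mathcal X}(A)=G(b)$.

Otherwise the test has passed. On $A$ we have $1-\tau=b(1-p/q)$. Using (13) and $\mathbb E[wbp]=1$,

$$\begin{aligned}\mathbb E[1_A(2e-1)]&\le\mathbb E[1_A(1-\tau)]+\mathbb E[\tau(2v-1)]+1/q\\&=\mathbb E[1_A(2v-1)]+\mathbb E[w(1-\tau)]+1/q\\&=G(b).\end{aligned}$$

In both cases, $R(h')\le R(h)+2\alpha$.

Finally, $R(g)-R(h')=2\mathbb E[1_Ze]-\mathcal D_{\mathcal X}(Z)$. Since $\mathcal D_{\mathcal X}(Z)\le r$, the last call estimates $\mathbb E[1_Ze]$ within $\alpha/2$. Thus $R(g)-R(h')-2\alpha\le s\le R(g)-R(h')$, and (4) follows. ∎

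### Proof of Theorem 1

OZOOM and the generator access the labeled points only through the answers of EST, so Lemma 1 applies. We work on its event. By (2), in every stage,

$$r_0\le\max(\nu,R(g)),\qquad\text{and}\qquad r_0\ge R(g)/6\ \text{ if }R(g)\ge8/W.\tag{14}$$

By (4), each change of anchor lowers the anchor's error by at least $r_0/16\ge\nu/16$.

*The algorithm does not give up.* There are at most $1+16R(h_1)/\nu$ stages, each with $O(\log(2/\nu))$ scales. The largest scale is at least $1$, so it never retires. The loads of the probers are $O(\epsilon^{-2})$, and hence $W=O(\epsilon^{-4})$. A stage makes one initial call to EST, at most two calls per processed hypothesis apart from failed tests, and $O(\gamma^{-1}\log(4/\nu))$ failed tests per scale. For $C_1$ large, the limits $B$ and $K$ are therefore never exceeded.

*Accuracy.* Consider the end of round $t$, with anchor $g$. By (4), the error of each candidate is at most $R(g)$ minus its score. In particular $R(\widehat h_t)\le R(g)$, so we may assume $R(g)>R_t^*$.

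Let $h\in\mathcal H_t$ have error $R_t^*$, and suppose that it was processed in this stage at scale $r$ with score $s$. If $r>r_0$, then the scale $r/2$ was retired or was less than $\mathcal L(h,g)\le2R(g)$. By Lemma 3 and (14), in all cases

$$r\le\max(\nu,4R(g)).$$

The anchor was not changed, so $s<r/16$. By (4),

$$R(g)\le R_t^*+s+4\alpha\le R_t^*+r/8.$$

These two inequalities give $r\le\max(\nu,8R_t^*)$. Since $\widehat h_t$ has score at least $s$,

$$R(\widehat h_t)\le R(g)-s\le R_t^*+\gamma r/16\le(1+\gamma)R_t^*+\epsilon.$$

*Labels.* Fix $t$ and apply Lemma 3 with $\mathcal H=\mathcal H_t$. Through round $t$, the costs of the probers of any one stage sum to at most

$$\bar m=O\big(m_t\log^3(2/\epsilon)\big),$$

where we take $\bar m\ge1$. Let $W_1=1,W_2,\dots,W_S$ be the values of $W$ in the stages started so far, so that $0\le W_{i+1}-W_i\le\bar m$. The calls that start stages have constant loads, each at most $2W_S$. The cost of all calls is therefore at most $3W_S+\bar m$.

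Let $k$ be the number of completed stages $i<S$ with $W_i\ge W_S/2$. Then $W_S\le W_S/2+(k+1)\bar m$. We divide these $k$ stages into two types.

- If $R(g)\ge16/W_S$, then (14) shows that the stage multiplies the anchor's error by at most $95/96$. Every completed stage has $R(g)\ge\nu/16$, so there are at most $1+96\ln(16/\nu)$ such stages.
- If $R(g)<16/W_S$, the stage still lowers the error by at least $\nu/16$. There are at most $256/(\nu W_S)$ such stages.

Consequently,

$$W_S\le2\bar m\Big(2+96\ln\frac{16}\nu+\frac{256}{\nu W_S}\Big),$$

which gives $W_S=O\big(\bar m\log(2/\nu)+\sqrt{\bar m/\nu}\big)$. Lemma 1 converts cost into labels at the rate $2J\Lambda=\widetilde O(\log(T/\delta))$, proving the main bound.

For the first variant, $S-1\le16R(h_1)/\nu$ gives $W_S\le1+16\bar mR(h_1)/\nu$. For the second, either $W_S\le16/R_{\rm Bayes}$ or there is no stage of the second type. ∎

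### Proof of Corollary 1

The error bound follows from (1) and $\gamma\nu=\epsilon$.

Consider a prober, and let $h_0$ be a hypothesis submitted to it. All other submitted hypotheses are within distance $2r$ of $h_0$. The union of the sets $\{h\ne g\}$ over submitted $h$ therefore has probability at most $r+2\theta_tr$. Outside this union $p=1$, and inside it $p\le2/\alpha$. So (12) can be replaced by $\mathbb E[p]=O(\theta_t/\gamma)$.

The proof of Theorem 1 then applies with $m=\gamma^{-2}+\theta_t/\gamma$ in place of $m_t$. It remains to use $\sqrt{m/\nu}\le m+1/\nu$ and $1/\gamma=\nu/\epsilon$. ∎

### Proof of Theorem 2

*Construction.* Cut $\lfloor1/(3\epsilon)\rfloor\ge1/(4\epsilon)$ disjoint *cells* of length $3\epsilon$ from $[0,1]$. A *block* is a union of $u=\lceil1/\gamma\rceil$ cells, and has probability $\omega\in[3\nu,6\nu]$. Let

$$\ell=\max\Big\{1,\Big\lfloor\frac1{8\sqrt{k\nu}}\Big\rfloor\Big\}.$$

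Then

$$\ell k\ge\max\Big\{k,\frac{\sqrt{k/\nu}}{16}\Big\},\qquad\ell(\ell-1)k\nu\le\frac1{64},\qquad\ell(u+k)\le\frac1{8\epsilon}.\tag{15}$$

For $\ell=1$, the last inequality follows from $u\le2\nu/\epsilon$ and the assumptions on $\nu$ and $k$. For $\ell>1$, we have $\sqrt{k\nu}\le1/16$, so $\ell k\le1/(128\epsilon)$ and $\ell u\le1/(16\epsilon)$.

An *arrangement* consists of pairwise disjoint blocks $I_j$ and cells $C_{j,i}$, for $j\in[\ell]$ and $i\in[k]$. Let $g_j$ be positive exactly on $I_1\cup\dots\cup I_j$. Let $g_{j,i}$ be positive exactly on that set and on $C_{j,i}$.

The hypotheses arrive in $\ell$ groups, the $j$th being $g_j,g_{j,1},\dots,g_{j,k}$. Thus $T=\ell(k+1)\le1/\epsilon$. An instance is an arrangement together with one of its hypotheses as the target.

The positive sets are paths from the root of a tree whose nodes are the chosen blocks and cells. For any two points, either one is positive whenever the other is, or they are never both positive. Hence the VC dimension is one.

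*The set is easy when given in advance.* Fix an arrangement and any label distribution. Put $\gamma'=\gamma/C$ and $\epsilon'=\epsilon/C$. Let $h^\circ$ be a best hypothesis, with error $R^\circ$ and group index $j^\circ$.

We use the following consequence of Hoeffding's inequality. A sample of $O(\kappa^{-2}\log(1/\epsilon))$ labels from a region of probability $d$ estimates, within $\kappa d$, the error differences of all pairs in $\mathcal H_T$ that agree outside the region. The constant can be chosen so that all the samples below succeed together with probability at least $2/3$.

First we locate $j^\circ$ approximately. Start with the index interval $[a,a']=[1,\ell]$. While $a'-a\ge3$, set

$$i=a+\lfloor(a'-a)/3\rfloor,\qquad i'=a'-\lfloor(a'-a)/3\rfloor,\qquad d=(i'-i)\omega,$$

and estimate $R(g_i)-R(g_{i'})$ within $d/2$. If the estimate is nonnegative, set $a=i$. Otherwise set $a'=i'$. This uses $O(\log^2(1/\epsilon))$ labels in total. Let $\widehat\jmath$ be any index in the final interval.

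Suppose that some step discards $j^\circ$. On $I_{i+1}\cup\dots\cup I_{i'}$, the hypothesis $h^\circ$ agrees with whichever of $g_i$ and $g_{i'}$ was estimated to be worse. The errors of these two hypotheses on that region sum to $d$. Hence $R^\circ\ge d/4\ge(a'-a)\omega/12$, where $[a,a']$ is the interval before the step. If $j^\circ$ is never discarded, then $|\widehat\jmath-j^\circ|\le2$. In either case,

$$|\widehat\jmath-j^\circ|\,\omega\le\max(2\omega,12R^\circ).\tag{16}$$

Next, for each power of two $2^s\le2\ell$, sample from the blocks whose index is within $2^s$ of $\widehat\jmath$. With $O(\gamma^{-2}\log^2(1/\epsilon))$ labels in total, this estimates every $R(g_j)-R(g_{\widehat\jmath})$ within $\gamma'|j-\widehat\jmath|\omega/100$.

For $|j-\widehat\jmath|\le24C$, also estimate every $R(g_{j,i})-R(g_j)$ within $\epsilon'/10$, by sampling from $C_{j,i}$. This takes $O(k\log(1/\epsilon))$ labels. Among the estimated hypotheses, return one with the smallest upper confidence bound on its error minus $R(g_{\widehat\jmath})$.

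The returned error exceeds that of any estimated hypothesis by at most twice the latter's confidence radius. By (16), twice the radius in group $j^\circ$ is at most $0.24\gamma'R^\circ+0.44\epsilon'$. If $|j^\circ-\widehat\jmath|\le24C$, then $h^\circ$ was estimated and we are done.

Otherwise, (16) gives $R^\circ>6C\nu$. Then the estimated hypothesis $g_{j^\circ}$ satisfies

$$R(g_{j^\circ})\le R^\circ+3\epsilon\le(1+\gamma'/2)R^\circ.$$

Again the returned error is at most $(1+\gamma')R^\circ+\epsilon'$. This proves the first statement.

*The set is hard when revealed gradually.* Draw the arrangement uniformly at random and let $q=\lfloor\ell k/16\rfloor$. Suppose that, with target $g_\ell$, the learner makes at most $q$ requests with probability at least $1/2$.

Consider a *reference run* in which each request $x$ made during group $j$ is answered with $g_j(x)$. These answers depend only on the hypotheses already presented. Given the past, the blocks not yet presented are therefore uniformly placed among the unused cells, of which there are at least $1/(8\epsilon)$ by (15). Each request falls in such a block with probability at most $8\epsilon(\ell-1)u\le16(\ell-1)\nu$. By (15), the probability that one of the first $q$ requests does so is at most $1/64$.

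Until such a request occurs, the reference run agrees with the run whose target is $g_\ell$. So, with probability at least $31/64$, the reference run makes at most $q$ requests and none falls in a block not yet presented. Call this event $\mathcal E$.

Now draw $(j,i)$ uniformly from $[\ell]\times[k]$, independently of the reference run. Given any run in $\mathcal E$, two facts hold.

- The cell $C_{j,i}$ contains a requested point with probability at most $q/(\ell k)\le1/16$.
- The classifier returned at the end of group $j$ is within distance $\epsilon$ of $g_{j,i}$ with probability at most $1/k\le1/16$, since $g_{j,1},\dots,g_{j,k}$ are at mutual distance $6\epsilon$.

If neither happens, the run with target $g_{j,i}$ agrees with the reference run through the end of group $j$. At that time $R_t^*=0$, but the learner's error exceeds $\epsilon$. Its average failure probability is therefore at least $\frac{31}{64}\cdot\frac78>\frac13$, a contradiction.

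Hence, for some arrangement and target $g_\ell$, the learner makes more than $q$ requests with probability at least $1/2$. By (15), this is $\Omega(k+\sqrt{k/\nu})$. ∎

### Proof of Proposition 1

Passive empirical risk minimization gives $m_T=O(\log T)$.

Let the labels be given by a uniformly random function $f\colon\mathcal X\to\{-1,+1\}$. The *null generator* draws $h_t$ uniformly among the functions that agree with $f$ on all points requested before round $t$. *Generator $t$* does the same, except that it presents $h_t=f$ at round $t$.

Divide the rounds into groups of $16$. Let $\mathcal E_t$ be the event that, through the end of the group containing $t$, the learner makes at most $T/256$ requests, none of them in that group.

Given the learner's view before round $t$, the function $f$ is uniform on the unrequested points. So $h_t$ has the same conditional law under both generators. Later hypotheses depend on $f$ only through requested labels. Restricted to $\mathcal E_t$, the law of the learner's view through the end of that group is therefore the same under both generators.

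Suppose that, under the null generator, the learner makes at most $T/256$ requests with probability at least $1/2$. On that event, at least $15/16$ of the groups contain no request. Except with probability $o(1)$ as $|\mathcal X|\to\infty$, the hypotheses of each such group are also at mutual distance greater than $1/5$. The output at the end of the group is then within $1/10$ of at most one of them.

For a uniformly random $t$, the learner thus violates (1) under generator $t$ with probability at least $\frac12\big(\frac{15}{16}\big)^2-o(1)>\frac13$, a contradiction. Fixing a suitable $f$ completes the proof. ∎
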